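# Robustly Learning Mixtures of Polynomial Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of polynomial Gaussians is a density $Q_1G_1+\dots+Q_kG_k$, where the $G_j$ are Gaussians and the $Q_j$ are polynomials. Liu and Moitra used such densities as hypotheses for learning Gaussian mixtures. We ask whether they can be learned themselves, and show that the answer depends on the signs of the polynomials.

Fix the number of components and the degree. If every $Q_j$ is nonnegative, we learn the density from $\epsilon$-corrupted samples to accuracy $\widetilde O(\epsilon)$ in polynomial time, with no assumptions on weights, separation or conditioning. If only the sum is nonnegative, we achieve accuracy $\epsilon^{\Omega(1)}$ in general and $\widetilde O(\epsilon)$ for well-conditioned mixtures. The polynomial loss is unavoidable for efficient statistical query algorithms, already for three Gaussians with one negative weight.

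## 1 Introduction

### 1.1 Background

There are two classical ways to adapt the Gaussian to data that it does not fit. One is to mix several Gaussians. The other is to multiply the density by a polynomial, as in Gram–Charlier series and the semi-nonparametric densities of econometrics [GN87].

The first has a well-developed algorithmic theory. A mixture of a constant number of Gaussians can be learned in polynomial time [MV10, BS10]. Following the first efficient robust estimators for one Gaussian [DKK+16, LRV16], this was extended to error $\epsilon^{\Omega(1)}$ when an $\epsilon$-fraction of the samples is corrupted [Kan21, LM21, BDJ+22]. Liu and Moitra [LM22] then reached the nearly optimal error $\widetilde O(\epsilon)$, assuming that the weights are bounded below and the variances are bounded above and below.

Their algorithm outputs a density that combines the two constructions:
$$f(x)=Q_1(x)G_1(x)+\dots+Q_k(x)G_k(x).$$
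They call it a *mixture of polynomial Gaussians* (MPG). They prove that MPGs in a suitable regular form are *strongly observable*: constantly many Hermite moment tensors control the total variation distance. But their algorithm starts from parameter estimates for an ordinary Gaussian mixture, so it does not apply when the data come from an MPG. This suggests a question.

> *Can mixtures of polynomial Gaussians themselves be learned in polynomial time, and with nearly optimal robustness?*

We know of no earlier polynomial-time algorithm for this class in high dimensions, even without corruptions.

### 1.2 Cancellation

The question has two versions. We call an MPG density *positive* if every $Q_j$ is nonnegative, and *signed* if we require only that $f\ge0$. Signed MPGs of degree zero are known as negative or subtractive mixtures [RD14, LSM+24]. Their samples have no component labels, and their terms can have arbitrarily large $L^1$ norm.

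Strong observability holds for both versions, and in exponential time both can be learned to error $O(\epsilon)$ from polynomially many samples. Computationally they differ. Consider
$$\mathcal N(0,1)+\frac{\sigma}{8}\Big(\mathcal N(0,\sigma^2)-\mathcal N(0,2\sigma^2)\Big)$$
for small $\sigma$. This is a density at distance $\Theta(\sigma)$ from $\mathcal N(0,1)$, yet each fixed moment is within $O(\sigma^3)$ of the Gaussian one. A corruption of size $O(\sigma^3)$ can therefore hide it from any fixed number of moments. The example needs both a negative weight and very different variances. We show that ruling out either feature restores nearly optimal robustness.

### 1.3 Our Results and Techniques

**Theorem 1.1 (Informal, see Theorem 7.1).** *Fix $k$ and $m$, and let $f$ be an MPG density on $\mathbb R^d$ with $k$ components and degree $m$. From an $\epsilon$-corrupted sample we can learn $f$ in polynomial time to total variation error*

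- *$\epsilon\cdot\mathrm{polylog}(1/\epsilon)$, if $f$ is positive;*
- *$\epsilon\cdot\mathrm{poly}(\kappa,\log(1/\epsilon))$, if the covariances are within a factor $\kappa$ of each other;*
- *$\epsilon^{\Omega(1)}$, in all cases.*

The running time depends only polylogarithmically on the range of the means and variances. For $m=0$, the first bound removes both assumptions of [LM22]. The last bound shows that, without corruptions, every signed MPG can be learned to any accuracy in polynomial time.

**Theorem 1.2 (Informal, see Theorem 8.1).** *Let $k\ge2$ and $r=2k+m-4\ge1$. For any $c>0$, no polynomial-time statistical query algorithm robustly learns signed MPGs to error $\epsilon^{1/(r+1)+c}$, or to error $\widetilde O(\epsilon\,\kappa^{r/2-c})$.*

For three Gaussians the barrier is $\epsilon^{1/3}$. The cases left out are $k=1$ and $(k,m)=(2,0)$, and there we achieve $\widetilde O(\epsilon)$.

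**Remark.** The two theorems agree on the form of the error. The exponents in Theorem 1.1 depend on $k,m$ and are not optimized. As in [LM22], learning is improper. Our output has $k$ components, but its polynomials have a larger constant degree and may take negative values.

The algorithm uses neither the sum-of-squares hierarchy nor an existing learner for Gaussian mixtures. It has two main ideas.

First, we evaluate the gradients and Hessians of the Hermite moment polynomials at *one random complex point*. These generate a space of constant dimension that nearly contains the mean and covariance of every Gaussian factor that matters. Each factor is found just accurately enough that a polynomial of constant degree absorbs the remaining error.

Second, we replace robust clustering by the *heat flow*. Adding Gaussian noise preserves the class of MPGs, and enough noise makes all the factors look alike. We lower the noise slowly and use each solution to initialize the next. A group of terms can be lost along the way only if its total mass nearly vanishes, and this is where signs matter.

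### 1.4 Other Related Work

We take three ideas from [LM22]: differential operators that isolate components, polynomial corrections to approximate Gaussians, and alternation between estimates of means and covariances. Section 4 proves a small strengthening of their observability theorem by their method.

Bakshi et al. [BDJ+22] also contract Hermite tensors with random vectors and search a low-dimensional subspace. They obtain error $\epsilon^{\Omega(1)}$ for ordinary mixtures. Gatmiry, Kelner and Lee [GKL24] carry warm starts across noise levels, for spherical mixtures without corruptions. Our lower bound uses the hidden direction method and moment correction of Diakonikolas, Kane and Stewart [DKS17].

Chen and Kalavasis [CK26] use sums of squares times Gaussians as hypotheses for ordinary mixtures. Rabusseau and Denis [RD14] learn negative mixtures whose low-order moments have a nondegenerate tensor decomposition. The general theory of Belkin and Sinha [BS10] treats polynomial families with a fixed number of parameters.

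## 2 Technical Overview

### 2.1 Problem Setup

We identify distributions with their densities and write $\gamma=\mathcal N(0,I)$.

**Definition 2.1.** $\mathrm{MPG}(k,m)$ is the set of functions $g=\sum_jQ_jG_j$ with at most $k$ terms, where each $G_j=\mathcal N(\mu_j,S_j)$ is nondegenerate and each $Q_j$ is a real polynomial of degree at most $m$. We always fix a representation and call the $G_j$ the *Gaussians of $g$*. We say $g$ is *$R$-bounded* if $\|\mu_j\|\le R$ and $R^{-1}I\preceq S_j\preceq RI$ for all $j$, where $R\ge2$.

**Definition 2.2.** An *$\epsilon$-corrupted sample* from $f$ is obtained from $n$ independent draws by an adversary who inspects them and changes at most $\epsilon n$.

Hidden constants depend only on $k,m$ and on other parameters declared fixed. The letters $A,B$ denote numbers that are at least $2$, so $A^{O(1)}$ absorbs constant factors. We count operations on real numbers. Convex programs need only be solved to inverse polynomial accuracy.

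### 2.2 Proof Overview

The algorithm has four parts.

1. **Strong observability** (Theorem 4.1). If the Gaussians of $g$ are close to a reference Gaussian, then low-degree Hermite moments control $g$, including its tails.

2. **From moments to Gaussians** (Theorem 5.1). The generating function of one term is $Pe^q$, with $P$ a polynomial and $q$ a quadratic. Far out on a random complex line, the derivatives of $\log P$ are small, so those of $\log(Pe^q)$ reveal $q$. Along that line, one term can be isolated by a linear combination of low-order Taylor coefficients.

3. **Learning from rough estimates** (Theorem 6.1). Given Gaussians very roughly close to the true ones, we cut space into regions, robustly estimate moments in each, and apply part 2. Mass that leaks between regions is corrected using the current hypothesis. Each round halves the error.

4. **The heat flow** (Theorem 7.3). The output at one noise level supplies the rough estimates at the next.

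## 3 Preliminaries

### 3.1 Standard Facts

Write $\|\varphi\|_{G,s}$ for the $L^s(G)$ norm, and $\|\varphi\|_G$ when $s=2$.

**Fact 3.1 (Hypercontractivity; anticoncentration [CW01]).** *If $G$ is a Gaussian and $p\neq0$ is a real polynomial of degree at most $N$, then for $s\ge2$ and $\tau>0$,*
$$\|p\|_{G,s}\le s^{N/2}\|p\|_G,\qquad G\big(|p|\le\tau\|p\|_G\big)=O_N(\tau^{1/N}).$$

In particular, $\mathbb E_G\,e^{|p|}\le2$ if $N=2$ and $\|p\|_G\le1/6$. Also, given $O(1)$ polynomials of bounded degree, with probability $0.9$ all of them satisfy $|p(x)|=\Theta(\|p\|_G)$. Up to constants, these statements extend to complex polynomials by taking real and imaginary parts.

**Fact 3.2 ([VC71]; [AB99, Theorem 8.14]).** *Consider the Boolean combinations of $O(1)$ sets $\{g>0\}$, where each $g$ is a polynomial of degree $O(1)$ or lies in $\mathrm{MPG}(O(1),O(1))$. This class has VC dimension $\mathrm{poly}(d)$. Hence, with probability $1-\xi$, the empirical measure of $\mathrm{poly}(d/\eta)\log(1/\xi)$ independent samples is accurate to $\eta$ on all these sets.*

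### 3.2 Distance Between Gaussians

**Definition 3.3.** Let $\rho(G,G')$ be the least $\rho$ such that $\rho^{-1}\|p\|_{G'}\le\|p\|_G\le\rho\|p\|_{G'}$ for all polynomials $p$ of degree at most $2$. We say $G,G'$ are *$A$-close* if $\rho(G,G')\le A$.

Then $\log\rho$ is an affine-invariant metric. Both $\rho$ and an extremal polynomial can be found from a generalized eigenvalue problem. Convolving both Gaussians with a third Gaussian $G''$ does not increase $\rho$, since $\|p\|_{G*G''}^2=\mathbb E_{y\sim G''}\|p(\cdot+y)\|_G^2$.

**Claim 3.4.**

*(a) For $G=\mathcal N(\mu,S)$, the numbers $2\rho(G,\gamma)$ and $\Delta=2+\|\mu\|+\|S-I\|_F+\|S^{-1}\|$ are each bounded by a constant power of the other.*

*(b) There is an absolute constant $C_0$ such that, if $G,G'$ are $A$-close, then $\|\varphi\|_{G,s}\le2\|\varphi\|_{G',\,sA^{C_0}}$ for all measurable $\varphi$ and all $s\ge1$. In particular, $\|p\|_G\le A^{O(1)}\|p\|_{G'}$ for polynomials of fixed degree.*

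*Proof.* Let $\rho=\rho(G,\gamma)$. Testing with $v\cdot x$, with $v\cdot(x-\mu)$ and with $x^TMx-\operatorname{tr}M$ gives
$$\|\mu\|\le\rho,\qquad S\succeq\rho^{-2}I,\qquad\|S+\mu\mu^T-I\|_F\le\sqrt2\rho.\tag{1}$$
So $\Delta\le(2\rho)^{O(1)}$.

Let $\ell=\log(G/\gamma)$. At $x=\mu+S^{1/2}y$ we have
$$2\ell=\|\mu\|^2+2\mu^TS^{1/2}y+y^T(S-I)y-\log\det S.$$
Since $0\le t-1-\log t\le(t-1)^2/t$, this gives $\|\ell\|_G\le\Delta^{O(1)}$. Thus $\mathbb E_\gamma e^{(1+\theta)\ell}=\mathbb E_Ge^{\theta\ell}\le2$ for some $\theta\ge\Delta^{-O(1)}$. By Hölder's inequality, $\|\varphi\|_{G,s}\le2\|\varphi\|_{\gamma,\,s(1+1/\theta)}$. This proves (b), by affine invariance and Fact 3.1.

It also gives $\|p\|_G\le\Delta^{O(1)}\|p\|_\gamma$ for quadratics. Standardizing $G$ turns $\gamma$ into $\mathcal N(-S^{-1/2}\mu,S^{-1})$, so the reverse inequality follows in the same way. ∎

### 3.3 Generating Functions

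Let $H^\Gamma_\alpha$ be the orthonormal Hermite polynomials of a Gaussian $\Gamma$. The *Hermite moments* of $g$ are the numbers $\int gH^\Gamma_\alpha$. The Euclidean norm of those of degree at most $N$ is
$$[g]_{\Gamma,N}=\max\Big\{\int gp:\ \deg p\le N,\ \|p\|_\Gamma\le1\Big\}.$$
For fixed $N$, replacing $\Gamma$ by an $A$-close Gaussian changes this by a factor of at most $A^{O(1)}$.

For $z\in\mathbb C^d$, define
$$F_g(z)=\int g(x)\,e^{x\cdot z-z\cdot z/2}\,dx=\sum_\alpha\Big(\int gH^\gamma_\alpha\Big)\frac{z^\alpha}{\sqrt{\alpha!}}.$$
For $G=\mathcal N(\mu,I+\Sigma)$, completing the square gives
$$F_{QG}=Pe^q,\qquad q(z)=\mu\cdot z+\tfrac12z^T\Sigma z,\qquad P(z)=\mathbb E_{x\sim G}\,Q\big(x+(I+\Sigma)z\big).$$
The map $Q\mapsto P$ is a degree-preserving bijection on real polynomials.

Let $Z$ be a standard complex Gaussian vector, and set $\|F\|^2=\mathbb E|F(Z)|^2$. This is the Bargmann norm [Bar61], in which the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. Write $F^{(n)}$ for the homogeneous part of degree $n$, and $[F]_N=\|\sum_{n\le N}F^{(n)}\|$. We use the following properties.

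- We have $[F_g]_N=[g]_{\gamma,N}$. Since $F_g$ determines $g$, we also have $\|F_g\|=\|g/\gamma\|_\gamma$ whenever the left side is finite.
- For $q$ as above, $\|q\|^2=\|\mu\|^2+\frac12\|\Sigma\|_F^2$.
- If $\deg p\le N$, then $\mathbb E\|\nabla^ap(Z)\|_F^2\le N^a\|p\|^2$ for $a=1,2$, by orthogonality of monomials.
- For fixed $N$, $[F_1F_2]_N=O([F_1]_N[F_2]_N)$, by Cauchy–Schwarz and Fact 3.1.

## 4 Strong Observability

In this section we prove the following theorem.

**Theorem 4.1.** *Let $g\in\mathrm{MPG}(k,m)$ have Gaussians $G_j$ that are $A$-close to $\Gamma$. Fix $N\ge K(k,m):=(m+1)2^k$. Then $\|g\|_1$ and $[g]_{\Gamma,N}$ are within a factor $A^{O(1)}$ of each other. Moreover, for all measurable $\varphi$,*
$$\int|g\varphi|\le A^{O(1)}\,\|g\|_1\max_j\|\varphi\|_{G_j}.\tag{2}$$

### 4.1 Exponential Sums in One Variable

For a power series $U(y)$, let $|U|_N$ be the largest modulus of a coefficient of degree at most $N$. For a polynomial $p$, let $|p|$ be the sum of the moduli of its coefficients.

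**Lemma 4.2.** *Let $U=\sum_{j\le k}p_je^{r_j}$, where the $p_j$ are complex polynomials of degree at most $m$, and $r_j=a_jy+b_jy^2$ has complex coefficients with $|r_j|\le B$. Let $K=K(k,m)$.*

*(a) We have $|U(1)|=O(e^{3B}|U|_K)$.*

*(b) Let $J\subseteq[k]$, and suppose $|r_i-r_j|\ge1/B$ whenever $j\in J$ and $i\notin J$. Then $U_J=\sum_{j\in J}p_je^{r_j}$ satisfies $|U_J|_K\le B^{O(1)}|U|_K$. If $J=\{j\}$, then also $|p_j|\le B^{O(1)}|U|_K$.*

*Proof.* The operator $\partial-r_j'$ lowers the degree of $p_j$ and raises the other degrees by at most one. So we can remove the terms in turn, using $m+1$ operators for the first, $2(m+1)$ for the second, and so on. This gives a chain
$$u_0=U,\qquad u_i=(\partial-s_i')u_{i-1},\qquad u_K=0,$$
where each $s_i$ is one of the $r_j$. Here $|u_i(0)|=O(B^K|U|_K)$, and
$$u_{i-1}(y)=e^{s_i(y)}u_{i-1}(0)+\int_0^ye^{s_i(y)-s_i(t)}u_i(t)\,dt.$$
Since $|s_i(y)-s_i(t)|\le2B(y-t)$ for $0\le t\le y\le1$, induction gives $|U(1)|\le e^{2B}\sum_i|u_i(0)|$. This proves (a). Comparing coefficients along the chain also gives, for every fixed $N$,
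$$|U|_N\le B^{O(1)}|U|_K.\tag{3}$$

For (b) we need two estimates. The first is that, for $p$ of bounded degree and $r=ay+by^2$ with $1/B\le|r|\le2B$,
$$|p|\le B^{O(1)}|(\partial-r')p|.\tag{4}$$
Let $w=p'-(a+2by)p$. If $|b|\ge B^{-C}$ for a constant $C\ge2$, solving for the coefficients of $p$ from the top down proves (4). Otherwise $|a|\ge1/(2B)$. Then $(\partial-a)^{-1}=-\sum_ia^{-i-1}\partial^i$ has norm at most $B^{C'}$ on polynomials of bounded degree, with $C'$ independent of $C$. Hence $|p|\le B^{C'}(|w|+2|b||p|)$, and taking $C=C'+2$ proves (4).

The second estimate concerns an exponential sum $V$ of the same kind, with bounded degrees, whose exponents all differ by at least $1/B$ from a given $r$ with $|r|\le B$. We claim that for every large fixed $N$,
$$|V|_N\le B^{O(1)}|(\partial-r')V|_N.\tag{5}$$
Multiplication by $e^{\pm r}$ changes $|\cdot|_N$ by a factor of at most $B^{O(1)}$, so we may take $r=0$. Then $|V-V(0)|_N\le|V'|_N$, and it remains to bound $V(0)$.

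Let $\mathcal D$ be a product of $K'=O(1)$ operators as above that annihilates $V$. Then
$$V(0)\cdot\mathcal D1=-\mathcal D\big(V-V(0)\big).$$
The polynomial $\mathcal D1$ has degree at most $K'$, and $|\mathcal D1|\ge B^{-O(1)}$ by repeated use of (4). If $N\ge2K'$, the coefficients of the right side up to degree $K'$ are at most $B^{O(1)}|V'|_N$. This proves (5).

Finally, let $\mathcal D'$ be a product of at most $K$ operators $\partial-r_i'$, with $i\notin J$, that annihilates $U-U_J$. Applying (5) to each factor and then (3) gives
$$|U_J|_N\le B^{O(1)}|\mathcal D'U|_N\le B^{O(1)}|U|_{N+K}\le B^{O(1)}|U|_K.$$
For $J=\{j\}$, multiply by $e^{-r_j}$. ∎

### 4.2 Proof of Theorem 4.1

Take $\Gamma=\gamma$ and write $F_g=\sum_jP_je^{q_j}$. Join $i$ and $j$ if $\|q_i-q_j\|\le c/(kA^2)$, where $c$ is a small constant. Let $J$ be a connected component, and let $g_J$ be the sum of its terms.

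By Fact 3.1 there is a value of $Z$ at which the homogeneous parts of degree at most $K$ of $F_g$, $F_{g_J}$, the $q_i$ and the $q_i-q_j$ all have modulus comparable to their norms. Applying Lemma 4.2(b) to $U(y)=F_g(yZ)$ gives
$$[g_J]_{\gamma,K}\le A^{O(1)}[g]_{\gamma,K}.$$

Now pick $j\in J$ and change coordinates so that $G_j$ is standard. By (1), the new exponents satisfy $\|q_i\|\le c$ for $i\in J$. Put $B(Z)=2+\sum_{i\in J}\big(|q_i^{(1)}(Z)|+|q_i^{(2)}(Z)|\big)$. In these coordinates, Lemma 4.2(a) gives, for every $Z$,
$$|F_{g_J}(Z)|\le O\big(e^{3B(Z)}\big)\sum_{n\le K}|F_{g_J}^{(n)}(Z)|.$$
For small $c$ we have $\mathbb E\,e^{12B(Z)}=O(1)$. Cauchy–Schwarz and hypercontractivity then give
$$\|g_J/G_j\|_{G_j}=O([g_J]_{G_j,K})\le A^{O(1)}[g]_{\Gamma,K}.$$
Summing over $J$ and using Cauchy–Schwarz again,
$$\int|g\varphi|\le A^{O(1)}[g]_{\Gamma,N}\max_j\|\varphi\|_{G_j}.\tag{6}$$

Taking $\varphi=1$ gives $\|g\|_1\le A^{O(1)}[g]_{\Gamma,N}$. For the converse, let $p$ attain $[g]_{\Gamma,N}$. Since $|p|\le T+p^2/T$ for every $T>0$, (6) and Claim 3.4 give
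$$[g]_{\Gamma,N}\le T\|g\|_1+T^{-1}A^{O(1)}[g]_{\Gamma,N}.$$
A suitable $T=A^{O(1)}$ yields $[g]_{\Gamma,N}\le A^{O(1)}\|g\|_1$. Substituting into (6) proves (2). ∎

## 5 From Hermite Moments to Gaussians

Here we find Gaussian factors that explain a given set of approximate moments.

**Theorem 5.1.** *There are constants $N_0$, $D\ge m$ and $\beta_0\ge1$, depending only on $k,m$, such that the following holds. Let $g\in\mathrm{MPG}(k',m)$, with $k'\le k$ and $\|g\|_1\le4$, have Gaussians that are $A$-close to $\Gamma$. Suppose we are given $\Gamma$, $A$, $\delta\le1$, and the Hermite moments of $g$ of degree at most $N_0$ with Euclidean error at most $\delta$.*

*Then in time $\mathrm{poly}(d,A,1/\delta)$ we can compute a list of Gaussians that are $A^{\beta_0}$-close to $\Gamma$. With probability at least $1/2$, some $\widetilde g=\sum_j\widetilde Q_j\widetilde G_j\in\mathrm{MPG}(k',D)$ with Gaussians from the list satisfies*
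$$\|g-\widetilde g\|_1\le A^{O(1)}\delta,\qquad\|\widetilde Q_j\|_{\widetilde G_j}\le(A/\delta)^{O(1)}.$$

Take $\Gamma=\gamma$, and let $\widehat F$ be the generating polynomial of the given moments.

> **Algorithm 1: List Gaussians**
>
> 1. Draw a standard complex Gaussian vector $Z$.
> 2. Let $V$ be the complex span of the vectors $\nabla\widehat F^{(n)}(Z)$, for $n\le N_0$.
> 3. Let $W$ be the complex span of the matrices $\nabla^2\widehat F^{(n)}(Z)$, for $n\le N_0$, and $vv^T$, for $v\in V$.
> 4. Take a $\delta$-net of the ball of radius $A^{O(1)}$ in $\operatorname{Re}V\times\operatorname{Re}W$. For each $(\mu,\Sigma)$ in the net, raise the eigenvalues of $I+\Sigma$ to at least $A^{-2}$ and list the resulting Gaussian.

Both spaces have constant dimension, which gives the running time. The listed Gaussians are $A^{O(1)}$-close to $\gamma$ by Claim 3.4. The rest of this section constructs $\widetilde g$.

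### 5.1 Merging Terms

**Claim 5.2.** *Let $G,\widetilde G$ be $A$-close to $\gamma$, with exponents $q,\widetilde q$. Let $F_{QG}=Pe^q$, with $P$ of bounded degree, and fix an integer $\ell\ge0$. Define $\widetilde Q$ by*
$$F_{\widetilde Q\widetilde G}=Pe^{\widetilde q}\sum_{i<\ell}\frac{(q-\widetilde q)^i}{i!}.$$
*Then $\deg\widetilde Q\le\deg P+2\ell$ and $\|QG-\widetilde Q\widetilde G\|_1\le A^{O(1)}\|P\|\,\|q-\widetilde q\|^\ell$.*

*Proof.* The generating functions differ by $Pe^{\widetilde q}\sum_{i\ge\ell}(q-\widetilde q)^i/i!$. Only terms with $i\le N$ affect $[\cdot]_N$. So for fixed $N$, this norm of the difference is at most $A^{O(1)}\|P\|\|q-\widetilde q\|^\ell$. Now apply Theorem 4.1. ∎

We call this operation *moving* the term to $\widetilde G$. For $\ell=0$ it deletes the term.

For a degree bound $m'$, let $c(m')$ be an integer exponent for which the last bound of Lemma 4.2(b) holds with $k$ terms of degree $m'+2$. Put $\ell(m')=c(m')+m'+5$.

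Start from $F_g=\sum_jP_je^{q_j}$ and $m'=m$. While some $i\ne j$ satisfy $\|P_j\|\,\|q_i-q_j\|^{\ell(m')}\le\delta$, move term $j$ to $G_i$ with $\ell=\ell(m')$, combine the two terms, and increase $m'$ by $2\ell(m')$. This happens fewer than $k$ times. Afterwards, delete all terms with $\|P_j\|\le\delta$.

We obtain $g'$ of degree at most $m'=O(1)$, with $\|g-g'\|_1\le A^{O(1)}\delta$. From now on write
$$F=F_{g'}=\sum_jF_j,\qquad F_j=P_je^{q_j},\qquad\ell=\ell(m'),\qquad Y_j=(\|P_j\|/\delta)^{1/\ell}.$$
By construction,
$$Y_j>1\quad\text{and}\quad\|q_i-q_j\|\ge1/Y_j\ \text{ for all }i\ne j.\tag{7}$$
Choose $N_0\ge K(k,m'+2)+2$ and $D\ge m'+2\ell(m')$ for every possible final value of $m'$. By Theorem 4.1,
$$[F-\widehat F]_{N_0}\le A^{O(1)}\delta,\qquad[F]_{N_0}\le A^{O(1)}.$$

### 5.2 One Random Point Reveals the Parameters

**Lemma 5.3.** *With probability at least $1/2$, every Gaussian $\mathcal N(\mu_j,I+\Sigma_j)$ of $g'$ satisfies*
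$$\operatorname{dist}(\mu_j,V)+\operatorname{dist}_F(\Sigma_j,W)\le A^{O(1)}/Y_j.$$
*Moreover, $Y_j\le A^{O(1)}/\delta$.*

*Proof.* Put $r_i(y)=q_i(yZ)$. By Markov's inequality, Fact 3.1 and (7), with probability at least $1/2$ the following hold for all $i\ne j$, $n\le N_0$ and $a\in\{1,2\}$.

1. $|r_j|$, $\|\Sigma_jZ\|$ and $|F^{(n)}(Z)|$ are at most $A^{O(1)}$, and $|r_i-r_j|=\Omega(1/Y_j)$.
2. $\|\nabla^a(F-\widehat F)^{(n)}(Z)\|_F\le A^{O(1)}\delta$.
3. For $y=\pm Y_j$, we have $|P_j(yZ)|=\Omega(\|P_j\|)$ and $\|(\nabla^aP_j)(yZ)\|_F=O\big(Y_j^{-a}|P_j(yZ)|\big)$.

For item 3, apply the same bounds to the polynomial $z\mapsto P_j(yz)$. Its norm is at least $\|P_j\|$, because $|y|\ge1$.

Fix such a $Z$ and an index $j$. Write $Y=Y_j$ and $K=K(k,m'+2)$, and let $y_0=\pm Y$. Consider all sums $U=\sum_ip_ie^{r_i}$ with $\deg p_i\le m'+2$. By Lemma 4.2(b) with $B=A^{O(1)}Y$,
$$|p_j(y_0)|\le A^{O(1)}Y^{c(m')+m'+2}|U|_K=A^{O(1)}Y^{\ell-3}|U|_K.$$
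By Hahn–Banach there are scalars $\lambda_n$, independent of $U$, such that
$$p_j(y_0)=\sum_{n\le K}\lambda_nU_n,\qquad\sum_n|\lambda_n|\le A^{O(1)}Y^{\ell-3},$$
where $U_n$ is the $n$th Taylor coefficient of $U$.

For $a\in\{0,1,2\}$, every entry of $y\mapsto(\nabla^aF)(yZ)$ is such a sum. Therefore
$$e^{-q_j(y_0Z)}(\nabla^aF_j)(y_0Z)=\sum_{n\le K}\lambda_n\nabla^aF^{(n+a)}(Z).\tag{8}$$
For $a=0$, this gives $\delta Y^\ell=\|P_j\|\le A^{O(1)}Y^{\ell-3}$. Hence $Y\le A^{O(1)}/\delta$.

For $a=1,2$, let $u_a(y_0)=(\nabla^aF_j/F_j)(y_0Z)$. Divide (8) by $P_j(y_0Z)$, which has modulus $\Omega(\delta Y^\ell)$, and use item 2. We find that $u_1(y_0)$ and $u_2(y_0)$ are within $A^{O(1)}Y^{-3}$ of $V$ and $W$ respectively.

On the other hand, direct differentiation gives
$$u_1=\mu_j+y_0\Sigma_jZ+\frac{\nabla P_j}{P_j},\qquad u_2-u_1u_1^T=\Sigma_j+\frac{\nabla^2P_j}{P_j}-\frac{\nabla P_j\nabla P_j^T}{P_j^2},$$
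with all functions evaluated at $y_0Z$. By item 3, $\frac12(u_1(Y)+u_1(-Y))$ is within $O(1/Y)$ of $\mu_j$, and $u_2-u_1u_1^T$ is within $O(1/Y^2)$ of $\Sigma_j$. Finally, $\|u_1\|\le A^{O(1)}Y$. So $u_1u_1^T$ is within $A^{O(1)}Y^{-2}$ of $vv^T\in W$, where $v$ is the point of $V$ nearest to $u_1$. ∎

*Proof of Theorem 5.1.* The parameters $(\mu_j,\Sigma_j)$ are real, so they are within $A^{O(1)}/Y_j$ of $\operatorname{Re}V\times\operatorname{Re}W$. The net has mesh $\delta\le A^{O(1)}/Y_j$. Raising eigenvalues is the Euclidean projection onto a convex set, which contains the true parameters by (1). Hence the list contains $\widetilde G_j$ with $\|q_j-\widetilde q_j\|\le A^{O(1)}/Y_j$.

Move each term of $g'$ to its $\widetilde G_j$. By Claim 5.2, each move costs
$$A^{O(1)}\|P_j\|\,Y_j^{-\ell}=A^{O(1)}\delta.$$
Also, $\|\widetilde Q_j\|_{\widetilde G_j}=[\widetilde Q_j\widetilde G_j]_{\widetilde G_j,D}\le A^{O(1)}\|P_j\|\le(A/\delta)^{O(1)}$. ∎

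## 6 Learning from Rough Estimates

In Sections 6 and 7, $\epsilon$ is sufficiently small in terms of $k,m$, and $A\ge\log(1/\epsilon)$. Thus $A$ exceeds any constant that we need. The goal of this section is the following.

**Theorem 6.1.** *Let $f$ be a density, and let $g\in\mathrm{MPG}(k,m)$ satisfy $\|f-g\|_1\le\epsilon$. We are given an $\epsilon$-corrupted sample from $f$ of size $n\ge\mathrm{poly}(d/\epsilon)\log(1/\xi)$. We are also given at most $k$ Gaussians, called anchors, which may depend on the sample. Suppose every Gaussian of $g$ is $A$-close to an anchor.*

*Then in time $\mathrm{poly}(n,A)$, with probability $1-\xi$, we can compute $\widehat g=\sum_j\widehat Q_j\widehat G_j\in\mathrm{MPG}(k,D)$ with*
$$\|g-\widehat g\|_1\le A^{O(1)}\epsilon,\qquad\|\widehat Q_j\|_{\widehat G_j}\le(A/\epsilon)^{O(1)}.$$

### 6.1 Separating Distant Gaussians

**Lemma 6.2.** *Fix $\beta,\lambda\ge1$ and a degree $N$. Given at most $2k$ Gaussians, we can compute a number $A_1\in[A,A^{O_{\beta,\lambda}(1)}]$, representatives $\Gamma_a$ among the Gaussians, and disjoint regions $\Omega_a$ with the following properties. The number $A_1$ is one of $2k$ values known in advance, and each region is defined by $O(k)$ polynomial inequalities of degree at most $4$.*

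*(a) Each given Gaussian is $A_1$-close to a representative. No two representatives are $A_1^{\lambda+2}$-close.*

*(b) If a Gaussian $G$ is $A_1^\beta$-close to $\Gamma_b$, then $G(\Omega_b^c)\le A_1^{-\lambda}$.*

*(c) For such $G$, every $a$, every $s\ge2$ and every $p$ of degree at most $N$, we have $\|p1_{\Omega_a}\|_{G,s}\le(sA_1)^{O(1)}\|p\|_{\Gamma_a}$. This exponent does not depend on $\lambda$.*

*Proof.* Let $\lambda'=4\lambda+2\beta+4$. Start with $A_1=A$ and with all the Gaussians as representatives. While two representatives are $A_1^{\lambda'}$-close, remove one and replace $A_1$ by $A_1^{\lambda'+1}$. This gives (a).

Put $T=A_1^{\lambda'/2}$. For each pair of representatives, suitably ordered, there is a quadratic $p$ with $\|p\|_{\Gamma_a}=1$ and $\|p\|_{\Gamma_b}\ge T^2$. Assign $\{p^2\le T^2\}$ to $a$ and its complement to $b$. By Chebyshev's inequality and anticoncentration, a Gaussian that is $A_1^\beta$-close to either representative leaves the assigned set with probability $O((A_1^\beta/T)^{1/2})=O(A_1^{-\lambda-1})$.

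Put $\tau=A_1^{\beta C_0+1}$. Let $\Omega_a$ be the intersection of the sets assigned to $a$ and all the sets $\{\Gamma_b\le e^\tau\Gamma_a\}$. The complement of each of the latter has $\Gamma_a$-measure at most $e^{-\tau}$. By Claim 3.4(b), it has measure at most $2e^{-A_1}$ under any Gaussian that is $A_1^\beta$-close to $\Gamma_a$. A union bound proves (b).

For (c), use Claim 3.4(b) and the bound $\Gamma_b\le e^\tau\Gamma_a$ on $\Omega_a$:
$$\|p1_{\Omega_a}\|_{G,s}\le2\|p1_{\Omega_a}\|_{\Gamma_b,s\tau}\le2e\|p\|_{\Gamma_a,s\tau}\le2e(s\tau)^{N/2}\|p\|_{\Gamma_a}.\qquad∎$$

**Corollary 6.3.** *Suppose each $u_a\in\mathrm{MPG}(2k,D)$ has Gaussians that are $A_1^\beta$-close to $\Gamma_a$. Then*
$$\int_{\Omega_a^c}|u_a|\le A_1^{O(1)-\lambda/2}\|u_a\|_1,$$
*where the $O(1)$ does not depend on $\lambda$. If $\lambda$ is large enough, then $\sum_a\|u_a\|_1\le2\|\sum_au_a\|_1$.*

*Proof.* Apply (2) with $\varphi=1_{\Omega_a^c}$. The second claim follows because the regions are disjoint, so that $\|\sum_au_a\|_1\ge\sum_a\big(\|u_a\|_1-2\int_{\Omega_a^c}|u_a|\big)$. ∎

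### 6.2 Robust Mean Estimation

We use a form of the standard spectral certificate [DKK+16, DK19].

Let $\mathsf P$ be the empirical measure of the corrupted sample, and let $\nu=\min(f,|g|)$. Then $\|f-\nu\|_1\le\epsilon$. For the analysis, keep each clean point $x$ with probability $\nu(x)/f(x)$, and let $\mathsf P_0$ give mass $1/n$ to each kept point.

We consider maps $\phi:\mathbb R^d\to\mathbb R^h$, with $h=\mathrm{poly}(d)$, that are polynomial of bounded degree on each region of Lemma 6.2 and zero elsewhere. Put $\eta=\epsilon^2/(2h)$. By Fact 3.2, applied to the points together with their marks, with probability $1-\xi/2$ the measures $\mathsf P_0$ and $\nu$ agree to within $\eta$ on all sets defined by $O(1)$ inequalities in $v\cdot\phi$ and $\|\phi\|$. This holds simultaneously for all $v$ and $\phi$. We assume this event, which also gives $\|\mathsf P-\mathsf P_0\|_1\le4\epsilon$.

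**Lemma 6.4.** *Suppose $\int_{|u|>B}u^2\,d\nu\le\epsilon$ for every $u=v\cdot\phi$ with $\|v\|=1$. Suppose also that $\|M-\int\phi\phi^Td\nu\|\le\Delta$, where $\Delta\ge\epsilon B^2$. Then the semidefinite program*
$$0\le\omega\le\mathsf P,\qquad\omega(\mathbb R^d)\ge1-7\epsilon,\qquad\int\phi\phi^Td\omega\preceq M+2\Delta I$$
*is feasible, and every solution satisfies $\|\int\phi\,d\omega-\int\phi\,d\nu\|=O(\sqrt{\epsilon\Delta})$.*

*Proof.* Put $\Lambda^2=2hB^2/\epsilon$, so that $\nu(\|\phi\|>\Lambda)\le\epsilon$. Restrict $\min(\mathsf P,\mathsf P_0)$ to $\{\|\phi\|\le\Lambda\}$. The resulting measure has mass at least $1-7\epsilon$. Integrating over level sets, its integral of $u^2$ is at most $\int u^2d\nu+\eta\Lambda^2\le\int u^2d\nu+\Delta$. So it is feasible.

Now let $\omega$ be any solution, and let $\bar u$ be $u$ clipped to $[-B,B]$. Since $\|\omega-\mathsf P_0\|_1=O(\epsilon)$,
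$$\int\bar u\,d\omega=\int u\,d\nu\pm O(\epsilon B),\qquad\int\bar u^2d\omega=\int u^2d\nu\pm O(\epsilon B^2),\qquad\omega(|u|>B)=O(\epsilon).$$
Hence $\int(u-\bar u)^2d\omega\le\int(u^2-\bar u^2)\,d\omega=O(\Delta)$. By Cauchy–Schwarz, $\int|u-\bar u|\,d\omega=O(\sqrt{\epsilon\Delta})$. ∎

### 6.3 Proof of Theorem 6.1

Apply Lemma 6.2 to the anchors, with $\beta=2\beta_0$, with $N=\max(N_0,K(2k,D))$, and with a large constant $\lambda$. We choose $\lambda$ at the end, and until then no hidden exponent depends on it.

Write $g=\sum_ag_a$, where the Gaussians of $g_a$ are $A_1^2$-close to $\Gamma_a$. Corollary 6.3 gives $\|g_a\|_1\le4$. Let $H_a$ be the vector of Hermite polynomials of $\Gamma_a$ of degree at most $N$, and let $\phi=(1_{\Omega_a}H_a)_a$.

Let $u=v\cdot\phi$ with $\|v\|=1$. Lemma 6.2(c) with $s=8A_1$ gives a threshold $B=A_1^{O(1)}$ such that $G(|u|>B)\le e^{-8A_1}$ for every Gaussian $G$ of $g$. By (2) and Cauchy–Schwarz,
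$$\int_{|u|>B}|g|u^2\le A_1^{O(1)}e^{-2A_1}\le\epsilon.$$
Since $\nu\le|g|$, the tail hypothesis of Lemma 6.4 holds. Since also $\|\nu-g\|_1\le2\epsilon$, the first two moments of $u$ under $\nu$ and under $g$ differ by $O(\epsilon B^2)$.

We maintain $\widehat g=\sum_a\widehat g_a\in\mathrm{MPG}(k,D)$ and a number $\delta\in[\epsilon,4]$. The Gaussians of $\widehat g_a$ are $A_1^\beta$-close to $\Gamma_a$, and the errors $e_a=g_a-\widehat g_a$ satisfy $\|e_a\|_1\le\delta$. Initially $\widehat g_a=0$ and $\delta=4$. A round has three steps.

**Estimate the moments in each region.** Let $M=\int\widehat g\,\phi\phi^T$. By (2) applied to each $e_a$ and Lemma 6.2(c), we may use Lemma 6.4 with $\Delta=A_1^{O(1)}\delta$. We obtain vectors $y_a$ with
$$\Big\|y_a-\int_{\Omega_a}gH_a\Big\|\le A_1^{O(1)}\sqrt{\epsilon\delta}.$$

**Correct for leakage.** Estimate $\int g_aH_a$ by
$$y_a-\int_{\Omega_a}\widehat gH_a+\int\widehat g_aH_a.$$
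Apart from the error in $y_a$, this is off by
$$\sum_{b\ne a}\int_{\Omega_a}e_bH_a-\int_{\Omega_a^c}e_aH_a.$$
Each term integrates some $e_b$ over a subset of $\Omega_b^c$. Test against a unit vector, and apply (2), Cauchy–Schwarz and Lemma 6.2(b). The fourth moments needed are bounded by Lemma 6.2(c) for the sum and by Claim 3.4 for the last term. Each term therefore has norm at most $A_1^{O(1)-\lambda/4}\delta$. So we know the Hermite moments of every $g_a$ to within
$$\delta'=A_1^{O(1)}\big(\sqrt{\epsilon\delta}+A_1^{-\lambda/4}\delta\big).$$

**Fit a new hypothesis.** For each $a$, run Algorithm 1 with parameters $A_1^2$ and $\delta'$. Repeat it $O(\log(1/(\epsilon\xi)))$ times and pool the lists.

Enumerate all ways to choose at most $k$ Gaussians in total from these lists. For each choice and each $a$, fit the estimated moments of $g_a$ by least squares. The unknowns are polynomials of degree $D$ multiplying the Gaussians chosen from list $a$, subject to the norm bound of Theorem 5.1. Keep the choice whose largest residual is smallest.

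By Theorems 5.1 and 4.1, this residual is at most $A_1^{O(1)}\delta'$. By Theorem 4.1 again, the new hypothesis satisfies
$$\|g_a-\widehat g_a\|_1\le A_1^{C}\big(\sqrt{\epsilon\delta}+A_1^{-\lambda/4}\delta\big)\tag{9}$$
for a constant $C$ independent of $\lambda$. We take $C$ large enough that the right side is at least $2\delta'$.

Now choose $\lambda\ge4C+8$. As long as $\delta\ge16A_1^{2C}\epsilon$, the right side of (9) is at most $\delta/2$. In particular $\delta'\le1$, as Theorem 5.1 requires. After $O(\log(1/\epsilon))$ rounds we have $\delta\le A^{O(1)}\epsilon$.

The integrals of $\widehat g$ over regions are computed by sampling from its Gaussians. The norm bound makes the variances polynomial, so an additional error of $\epsilon$ costs polynomial time and is absorbed above. ∎

## 7 Full Algorithm

We can now state the main theorem.

**Theorem 7.1.** *For all $k,m$ there are $C,c,\epsilon_0>0$ such that the following holds. Let $f\in\mathrm{MPG}(k,m)$ be an $R$-bounded probability density, and let $0<\epsilon<\epsilon_0$. Given $\epsilon$, $R$ and an $\epsilon$-corrupted sample of size $n\ge\mathrm{poly}(d,1/\epsilon,\log R)$, we can compute $\widehat f\in\mathrm{MPG}(k,D)$ in time $\mathrm{poly}(n)$ such that, with probability $0.9$:*

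*(a) if every $Q_j$ is nonnegative, then $\|f-\widehat f\|_1\le\epsilon\log^C(1/\epsilon)$;*

*(b) if $S_i\preceq\kappa S_j$ for all $i,j$ and a given $\kappa$, then $\|f-\widehat f\|_1\le\epsilon\,(\kappa\log(1/\epsilon))^C$;*

*(c) in all cases, $\|f-\widehat f\|_1\le\epsilon^c$.*

**Remark.** The normalized positive part of $\widehat f$ is a density with the same error up to a constant. Its ratio to the uniform mixture of the $\widehat G_j$ has polynomially bounded second moment under that mixture. So rejection sampling draws from it to any inverse polynomial accuracy.

### 7.1 Following the Heat Flow

**Definition 7.2.** We call $g\in\mathrm{MPG}(k,m)$ *$(A,w)$-heavy* if its terms can be split into blocks so that:

- the Gaussians within each block are pairwise $A$-close;
- every nonempty sum of blocks has integral at least $w$ in absolute value.

**Theorem 7.3.** *There is a constant $C_*$ such that the following holds. Let $f$ be a density and let $\|f-g\|_1\le\epsilon$, where $g\in\mathrm{MPG}(k,m)$ is $R$-bounded and $(A,A^{C_*}\epsilon)$-heavy. From an $\epsilon$-corrupted sample from $f$, in time $\mathrm{poly}(d,A,1/\epsilon,\log R)$ and with probability $0.99$, we can compute $\widehat g\in\mathrm{MPG}(k,D)$ with $\|g-\widehat g\|_1\le A^{C_*}\epsilon$.*

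The next claim says that an accurate hypothesis supplies anchors.

**Claim 7.4.** *There is a constant $C_1$ such that the following holds. If $g$ is $(A,w)$-heavy and $\widehat g\in\mathrm{MPG}(k,D)$ satisfies $\|g-\widehat g\|_1<w/2$, then every Gaussian of $g$ is $A^{C_1}$-close to a Gaussian of $\widehat g$.*

*Proof.* Apply Lemma 6.2 to the Gaussians of $g$ and $\widehat g$ together, with $\beta=1$ and large $\lambda$. Split $g-\widehat g=\sum_au_a$ according to representatives. By Lemma 6.2(a), each block of $g$ lies in a single $u_a$.

If some $u_a$ contained a term of $g$ and none of $\widehat g$, Corollary 6.3 would give $w\le\|u_a\|_1\le2\|g-\widehat g\|_1$, a contradiction. So each Gaussian of $g$ shares a representative with a Gaussian of $\widehat g$, and the two are $A_1^2$-close. ∎

> **Algorithm 2: Follow the Heat Flow**
>
> 1. Let $t_0=dR^2$ and $t_{i+1}=t_i/(1+1/d)$, until $t_i\le1/(dR)$. Append the time $0$.
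> 2. Start with the single anchor $\mathcal N(0,t_0I)$.
> 3. For each time $t$ in order, add independent $\mathcal N(0,tI)$ noise to each input point and run the algorithm of Theorem 6.1 with parameter $A^{C_1+1}$. Use the Gaussians of its output as the next anchors.
> 4. Return the output at time $0$.

*Proof of Theorem 7.3.* Write $g^t=g*\mathcal N(0,tI)$, and similarly for other functions. Convolution multiplies the generating function by $e^{tz\cdot z/2}$, so $g^t\in\mathrm{MPG}(k,m)$, with Gaussians $G_j^t$. It preserves the integral of each block and does not increase $\rho$. Hence $g^t$ is $(A,A^{C_*}\epsilon)$-heavy. Also, $\|f^t-g^t\|_1\le\epsilon$, and the noisy points form an $\epsilon$-corrupted sample from $f^t$.

By Claim 3.4(a), each $G_j^{t_0}$ is $O(1)$-close to the first anchor. For consecutive times $t>t'$, including the last pair,
$$S_j+t'I\preceq S_j+tI\preceq(1+1/d)(S_j+t'I).$$
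So $G_j^t$ and $G_j^{t'}$ are $O(1)$-close as well.

Suppose that at time $t$ every $G_j^t$ is $A^{C_1+1}$-close to an anchor. Theorem 6.1 returns $\widehat g$ with $\|g^t-\widehat g\|_1\le A^{C_2}\epsilon$, for a constant $C_2$. Set $C_*=C_2+1$. By Claim 7.4, every $G_j^t$ is $A^{C_1}$-close to a Gaussian of $\widehat g$. Hence every $G_j^{t'}$ is $A^{C_1+1}$-close to one, and the induction continues with the same constants.

There are $O(d\log(dR))$ times, and we take a union bound over them. ∎

### 7.2 Removing Light Blocks

**Lemma 7.5.** *Let $f$ be as in Theorem 7.1. Suppose its terms split into blocks $f_b$, each with pairwise $A$-close Gaussians, such that*
$$\|f_b\|_1\le\int f_b+\zeta\tag{10}$$
*for some $\zeta\ge\epsilon$. Given $A$ and $\zeta$, we can compute $k+1$ candidates such that, with probability $0.99$, one is within $A^{O(1)}\zeta$ of $f$ in $L^1$.*

*Proof.* Put $w_i=\zeta A^{i(C_*+1)}$ and $\epsilon_i=2kw_i$. We may assume that $\epsilon_k$ is small, since otherwise the candidate $0$ suffices.

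For some $i\in\{0,\dots,k\}$, no block has integral in $(w_i,w_{i+1}]$. Let $g$ be the sum of the blocks with larger integral. By (10), $\|f-g\|_1\le k(w_i+\zeta)\le\epsilon_i$. Since $w_{i+1}\ge A^{C_*}\epsilon_i$, the function $g$ is $(A,A^{C_*}\epsilon_i)$-heavy. Run Algorithm 2 with each $\epsilon_i$ in place of $\epsilon$, discarding runs in which a program is infeasible. ∎

### 7.3 Proof of Theorem 7.1

In each case we first produce $O(1)$ candidates, one of which is accurate.

**Case (a).** Make each term a block. Then (10) holds with $\zeta=\epsilon$, and we take $A=\log(1/\epsilon)$.

For the other two cases, apply Lemma 6.2 to the Gaussians of $f$, with $\beta=1$, large $\lambda$, and a value of $A$ specified below. This is only for the analysis, and the algorithm tries every possible value of $A_1$. We obtain blocks $f_b$ whose Gaussians are pairwise $A_1^2$-close. Corollary 6.3 gives $\sum_b\|f_b\|_1\le2$.

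Since $f\ge0$, we have $f_b\ge-\sum_{a\ne b}|f_a|$. Use this on $\Omega_b$, and use $f_b\ge-|f_b|$ elsewhere. For any disjoint regions $\Omega_a$, we get
$$\|f_b\|_1-\int f_b=2\int f_b^-\le2\sum_a\int_{\Omega_a^c}|f_a|.\tag{11}$$

**Case (c).** Take $A=\epsilon^{-c'}$. By Corollary 6.3 and (11), condition (10) holds with $\zeta=\epsilon+A_1^{O(1)-\lambda/2}$. Lemma 7.5 gives error at most $A_1^{C'}(\epsilon+A_1^{-\lambda/2})$, with $C'$ independent of $\lambda$. First choose $\lambda\ge2C'+2$. Then choose $c'$ so small that $A_1^{C'}\le\epsilon^{-1/2}$. The error is at most $\epsilon^{1/2}+\epsilon^{c'}$.

**Case (b).** We may assume $\kappa\le1/\epsilon$, and we take $A=\kappa\log(1/\epsilon)$. Consider Gaussians from different blocks, and change coordinates so that they are $\gamma$ and $G=\mathcal N(\mu,S)$. They are not $A_1^\lambda$-close, while the eigenvalues $s_i$ of $S$ lie in $[1/\kappa,\kappa]$. For large $\lambda$, Claim 3.4(a) therefore forces $\|\mu\|^2+\|S-I\|_F^2\ge A_1^4$. Hence
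$$\int\sqrt{G\gamma}=e^{-\frac14\mu^T(I+S)^{-1}\mu}\prod_i\Big(1-\frac{(s_i-1)^2}{(s_i+1)^2}\Big)^{1/4}\le e^{-A_1^4/(16\kappa^2)}\le e^{-A_1^2/16}.$$

This time, let $\Omega_a$ be the set of points where the largest $G_j(x)$ belongs to block $a$. Each Gaussian of block $a$ gives $\Omega_a^c$ mass at most $ke^{-A_1^2/16}$. By (2) and (11), condition (10) holds with $\zeta=\epsilon$. Lemma 7.5 gives error $A^{O(1)}\epsilon$.

**Hypothesis testing.** We finish with the minimum distance rule [Yat85]. Among the candidates $\widehat g_i$, choose the one minimizing $\max_E|\int_E\widehat g_i-\mathsf P(E)|$. Here $E$ ranges over the sets $\{\widehat g_a>\widehat g_b\}$ and their complements. The integrals are estimated to within $\epsilon$ by sampling.

By Fact 3.2, $\mathsf P$ and $f$ agree to within $2\epsilon$ on all these sets. If the best candidate has error $\delta$, then its score is $O(\delta+\epsilon)$, and so is that of the chosen candidate. These two candidates are therefore within $O(\delta+\epsilon)$ of each other in $L^1$. ∎

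**Remark.** For $k=1$, every MPG density is positive. For $(k,m)=(2,0)$, write $f=w_1G_1+w_2G_2$ with $|w_2|\le w_1$, and let $A=\log(1/\epsilon)$. If $|w_2|\ge A^{C_*}\epsilon$, Theorem 7.3 applies with $g=f$. Otherwise it applies with $g=w_1G_1$ and with $A^{C_*}\epsilon$ in place of $\epsilon$. So both cases left out of Theorem 1.2 admit error $\widetilde O(\epsilon)$.

## 8 A Lower Bound for Signed Mixtures

A statistical query (SQ) algorithm with tolerance $\tau$ asks for expectations of functions $\varphi:\mathbb R^d\to[-1,1]$. It receives each with adversarial error at most $\tau$. In the robust problem, expectations are taken under some distribution within total variation distance $\epsilon$ of the target.

**Theorem 8.1.** *Let $k\ge2$ and $r=2k+m-4\ge1$. There is $c>0$ such that, for every integer $h\ge1$, there is $C_h$ with the following property. Let $\sigma$ be small enough and $d$ large enough in terms of $k,m,h$, and put $\epsilon=C_h\sigma^{r+1}$.*

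*Suppose an SQ algorithm robustly learns every density in $\mathrm{MPG}(k,m)$ with zero means and $\sigma^2I\preceq S_j\preceq I$, to $L^1$ error $c\sigma$ and with probability $2/3$. Then it makes more than $2^{d^{1/3}}$ queries or uses tolerance below $d^{-h/8}$.*

Here $\kappa=\sigma^{-2}$, so $\sigma=\Theta_h(\epsilon^{1/(r+1)})=\Theta_h(\epsilon\kappa^{r/2})$. To deduce Theorem 1.2, choose $h$ large compared to the exponent of the algorithm, fix a small $\sigma$, and let $d$ grow. By contrast, the minimum distance rule over the whole class achieves error $O(\epsilon)$ from $\mathrm{poly}(d/\epsilon)$ samples, by Fact 3.2.

*Proof.* We first work in one dimension, with $\gamma_1=\mathcal N(0,1)$. Let
$$\psi=c_0\,\frac{d^m}{dx^m}\sum_{j=0}^{k-2}(-1)^j\binom{k-2}{j}\mathcal N(0,j+1),$$
where $c_0>0$ is small enough that $|\psi(x)|\le\frac14\gamma_1(x/\sqrt k)$. Then $\psi$ is a nonzero element of $\mathrm{MPG}(k-1,m)$.

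The $2n$th moment of $\mathcal N(0,t)$ is proportional to $t^n$, and the finite difference kills it for $n<k-2$. Odd moments vanish by symmetry. Integrating by parts $m$ times, $\int x^n\psi=0$ for all $n<r$.

Define $b(x)=\gamma_1(x)+\psi(x/\sigma)$. If $k\sigma^2\le1$, then $|b/\gamma_1-1|\le1/4$. Since $r\ge1$, $b$ is a probability density, and
$$\|b-\gamma_1\|_1=\sigma\|\psi\|_1,\qquad\int x^n(b-\gamma_1)=\sigma^{n+1}\int x^n\psi=O_h(\sigma^{r+1})\quad(0\le n\le h).$$

Let $p$ be the polynomial of degree at most $h$ with $\int_{-1}^1x^np=\int x^n(b-\gamma_1)$ for $0\le n\le h$. This is a fixed invertible linear system, so $|p|\le C_h\sigma^{r+1}$ on $[-1,1]$. Put $a=b-p1_{[-1,1]}$. For small $\sigma$, it is a density with $|a/\gamma_1-1|\le1/2$. It matches the first $h$ moments of $\gamma_1$, and $d_{TV}(a,b)\le\epsilon$.

For a unit vector $v$, let $a_v$ and $b_v$ have marginals $a$ and $b$ along $v$, and be independently standard Gaussian on $v^\perp$. Then $b_v$ is an admissible target, and $a_v$ is an admissible corruption of it. The function $\chi_v=a_v/\gamma-1$ has norm at most $1$ in $L^2(\gamma)$, and its Hermite expansion starts above degree $h$. Therefore
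$$|\langle\chi_u,\chi_v\rangle_\gamma|\le|u\cdot v|^{h+1}.$$

Choose $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Random vectors have this property. Let $\tau=d^{-h/8}$, and suppose a query $\varphi$ has $|\langle\varphi,\chi_v\rangle_\gamma|>\tau$ for $J$ of them. With suitable signs,
$$J^2\tau^2\le\Big\|\sum_v\pm\chi_v\Big\|_\gamma^2\le J+J^2d^{-(h+1)/4},$$
so $J\le2d^{h/4}$.

Let the oracle answer with the expectation under $\gamma$ whenever this is allowed. An algorithm with tolerance $\tau$ and at most $2^{d^{1/3}}$ queries then has the same transcript on $\gamma$ and on $a_v$, except with probability $o(1)$ over its coins and a random $v$. Both $\gamma$ and $b_v$ are admissible targets, at $L^1$ distance $\sigma\|\psi\|_1$. For $c=\|\psi\|_1/3$, no output is within $c\sigma$ of both. So the algorithm cannot succeed with probability $2/3$ on every target. ∎
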